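# Asymptotic expansions of every order for the probabilities of misclassification among k normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation is assigned by the plug-in minimum distance rule to one of $k$ normal populations in $p$ dimensions, with distinct means and a common unknown covariance matrix. The training samples have comparable sizes, and $m$ denotes the degrees of freedom. For fixed $p$ and every configuration of the means, we expand the probabilities of misclassification, and the expectations of their plug-in estimates, to every order in $m^{-1/2}$. Only integer powers of $1/m$ occur when all Delaunay faces of the means are simplices, as they always are for three populations. The average probability of misclassification contains a term of order $m^{-3/2}$ if and only if some two-dimensional Delaunay face is not a triangle, and we compute this term. For fixed Mahalanobis distances we also give an expansion of every order with an error bound valid throughout $2k\le p\le\gamma_1m$, where $\gamma_1<1$.

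## INTRODUCTION

Suppose that an observation comes from one of $k$ equally likely normal populations with a common covariance matrix. The best rule selects the mean nearest to it in Mahalanobis distance. When the parameters are estimated from training samples, the probabilities of misclassification (PMC's) are complicated functions of the sample sizes, and one seeks expansions in the degrees of freedom $m$.

Okamoto (1963) and Anderson (1973) gave such expansions for two populations. The report [R] treated three populations with non-collinear means, equal sample sizes and fixed dimension $p$. Its formulas (1.45) and (1.56) express the PMC's and the expected estimated PMC's as a constant, a term in $1/m$, and an error $O(m^{-2})$. Schervish (1981a, b) obtained expansions in the inverse sample sizes for $k$ populations; we know these two papers through their abstracts and do not restate their hypotheses. For general parametric models, Setoudehtazangi and McLachlan (2026) express the $1/m$ term of the risk as an integral over the Bayes boundary. Their error is $o(1/m)$, and they assume that the pieces of the boundary meet transversally.

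For two populations and growing $p$, the limit is due to Deev (1970) and Raudys (1972). Fujikoshi (2000) gave error bounds, and Yamada, Sakurai and Fujikoshi (2017) gave expansions with error $O(m^{-2})$.

In Chapter 1 we keep $p$ fixed and obtain expansions of every order for any $k$ distinct means and comparable sample sizes. For three populations, collinear or not, they proceed in integer powers of $1/m$. For $k\ge4$ the form of expansion found in [R] can fail; it already fails when the means are the corners of a square. We determine exactly when it holds for the average PMC, and find the missing term when it does not.

In Chapter 2 the Mahalanobis distances stay fixed and $p$ may lie anywhere between $2k$ and $\gamma_1m$, with $\gamma_1<1$. We obtain an expansion of every order with one error bound for this whole range.

The inclusion–exclusion identity in Lemma 1.1(i) is that of Naiman and Wynn (1992, 1997). Kuriki, Miwa and Hayter (2011) studied it for perturbed polyhedra. The step we add is to apply the identity with the wrong triangulation and to locate and evaluate the resulting error. Lemma 1.3 is an Edgeworth expansion of the kind treated by Bhattacharya and Ghosh (1978). The reduction in Section 2.1 uses standard Wishart theory, as do the two-population representations of Fujikoshi (2000) and Bodnar et al. (2017).

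## CHAPTER 1. CLASSIFICATION AMONG k NORMAL POPULATIONS OF FIXED DIMENSION

### 1.0 Introduction

Let $\Pi_l=N_p(\mu_l,\Sigma)$, $l=1,\dots,k$, where $k\geq 2$, the means are distinct and $\Sigma$ is nonsingular. Independent samples of sizes $n_l$ give means $\bar X_l$ and the unbiased pooled covariance matrix $S$, with $m=\sum n_l-k$ degrees of freedom. Throughout the paper the ratios $\lambda_l=n_l/m$ stay in a fixed compact subset of $(0,\infty)$.

The plug-in rule assigns $X$ to the $\Pi_j$ that minimizes $(X-\bar X_j)'S^{-1}(X-\bar X_j)$. Put

$$P_{ji}=\Pr(X\text{ is assigned to }\Pi_j\mid X\sim\Pi_i),\qquad R=1-\frac1k\sum_jP_{jj}.$$

Let $R^*$ be the corresponding average PMC of the optimal rule. By affine invariance we take $\Sigma=I$. Let $f_l$ be the density of $\Pi_l$, and write

$$\ell_l(x)=\mu_l'x-\tfrac12|\mu_l|^2,\qquad \ell=(\ell_1,\dots,\ell_k),\qquad \ell_*=\max_l\ell_l,\qquad f_*=\max_lf_l.$$

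Let $A(x)$ be the set of indices of the means nearest to $x$, and let $F_A=\{x:A(x)=A\}$. If $F_A\ne\emptyset$, we call $A$ a (Delaunay) *face*. Its dimension is that of the linear space $L_A$ spanned by the differences of its means. The set $F_A$ is relatively open in a flat of codimension $\dim A$ orthogonal to $L_A$. Integrals over $F_A$ refer to Lebesgue measure on that flat, or to unit mass if the flat is a point.

A face is *degenerate* if its means are affinely dependent. Define

$$Z=\bigcup_{A\text{ degenerate}}F_A,\qquad d=\min\{\dim A: A\text{ degenerate}\},\tag{1.1}$$

with $d=\infty$ if there is no degenerate face. The set $Z$ is closed.

The means of a face lie on a sphere, so $d\ge2$. We have $d=\infty$ whenever $k\le3$. A degenerate face of dimension two will be called a *polygon*. In the plane, a polygon consists of four or more means on a circle with no mean inside.

The letters $K$ and $c$ denote large and small positive constants. They may depend on the configuration and on the order of the expansion.

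### 1.1 Preliminaries

We use the following standard facts on regular triangulations (De Loera, Rambau and Santos (2010), Chapter 2). There are a number $t_0>0$ and a finite union of hyperplanes through $0$ in $\mathbb R^k$ such that, for $\eta$ outside this union and $0<t|\eta|\le t_0$, the upper convex hull of the points

$$(\mu_l,\ -\tfrac12|\mu_l|^2+t\eta_l),\qquad l=1,\dots,k,$$

projects to a triangulation $\mathcal T(\eta)$ of the convex hull of the means. It does not depend on $t$, has every mean as a vertex, and subdivides the convex hull of each face. We consider only such $\eta$, and regard $\mathcal T(\eta)$ as a family of nonempty index sets. Only finitely many triangulations occur.

Fix $\mathcal T=\mathcal T(\eta_0)$. For $g\in\mathbb R^k$ with distinct coordinates define

$$U_j(g)=\mathbf 1\{g_j=\max g\},\qquad N_j(g)=\sum_{I\in\mathcal T,\ j\in I}(-1)^{|I|-1}\mathbf 1\{g_j=\min_Ig\},\qquad \Delta_j=U_j-N_j,\tag{1.2}$$

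$$G(g)=\sum_jg_j\Delta_j(g)=\max g-\sum_{I\in\mathcal T}(-1)^{|I|-1}\min_Ig.\tag{1.3}$$

Ties will occur only on null sets. The function $G$ is Lipschitz, and $\partial G/\partial g_j=\Delta_j$. Since $\mathcal T$ has Euler characteristic one,

$$\sum_j\Delta_j=0.\tag{1.4}$$

**Lemma 1.1.** (i) If $g=\ell(x)+t\eta_0$ and $0<t|\eta_0|\le t_0$, then $\Delta_j(g)=0$.

(ii) There is a $K$ such that, if $\max_l|g_l-\ell_l(x)|\le\varepsilon\le1/K$ and $\Delta_j(g)\ne0$, then

$$\operatorname{dist}(x,Z)\le K\varepsilon\qquad\text{and}\qquad \ell_j(x)\ge\ell_*(x)-K\varepsilon.$$

**Proof.** Let $J_\beta=\{l:g_l>\beta\}$ and

$$e(\beta)=\mathbf 1\{J_\beta\ne\emptyset\}-\sum_{I\in\mathcal T,\ I\subset J_\beta}(-1)^{|I|-1}.$$

Then $\Delta_j(g)=e(g_j-)-e(g_j)$.

Let $\hat g$ be affine on each simplex of $\mathcal T$, with $\hat g(\mu_l)=g_l$. The set $\{\hat g>\beta\}$ deformation retracts onto the subcomplex spanned by $J_\beta$. Indeed, move each point linearly to the point obtained by deleting its barycentric coordinates outside $J_\beta$ and renormalizing. Hence $e(\beta)=0$ whenever $\{\hat g>\beta\}$ is empty or star-shaped. In particular, all $\Delta_j(g)$ vanish when $\hat g$ is concave. This proves (i).

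Letting $t\to0$ shows that the interpolant $\hat\ell$ of $\ell(x)$ is concave. It attains its maximum $\ell_*(x)$ at a mean $\mu_*$. In (ii), $\hat g-\hat\ell$ is bounded by $\varepsilon$ and has Lipschitz constant at most $K_0\varepsilon$. Let $D$ be the diameter of the set of means, and put $K_1=1+K_0D$.

Suppose that $\beta<\ell_*(x)-K_1\varepsilon$. Then $\hat g(\mu_*)>\beta$. If $\hat g(y)\le\beta$, then $\hat\ell(y)<\ell_*(x)-K_0D\varepsilon$. By concavity, the slope of $\hat\ell$ beyond $y$ on the ray from $\mu_*$ is less than $-K_0\varepsilon$. Thus $\hat g\le\beta$ beyond $y$. So $\{\hat g>\beta\}$ is star-shaped, and $e(\beta)=0$.

Consequently $e(\beta)\neq0$ implies $\beta\ge\ell_*(x)-K_1\varepsilon$, which gives the second conclusion. It also shows that $x$ violates the system

$$\ell_l\ge\ell_{l'}\qquad(l\in J_\beta,\ 1\le l'\le k)$$

by at most $(K_1+1)\varepsilon$.

An unsolvable finite system of linear inequalities is violated everywhere by a fixed positive amount. For a solvable system, the distance to the solution set is at most a constant times the largest violation (Hoffman (1952)). Thus, for small $\varepsilon$, there is an $x_1$ with $|x-x_1|\le K\varepsilon$ and $J_\beta\subset A(x_1)$. If $x_1\notin Z$, then $A(x_1)$ is a simplex of $\mathcal T$, and so $e(\beta)=0$. Therefore $x_1\in Z$. ∎

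For an affinely independent set $I$, let $v_I(\eta)$ be the unique vector in the span of the differences of its means for which $\mu_l'v_I(\eta)+\eta_l$ is constant over $l\in I$. It is linear in $\eta$. Put $\Omega_{Ij}=\{x:\ell_j(x)=\min_I\ell(x)\}$. For a Schwartz function $\psi$ define

$$H_{jr}(\eta)\psi=\frac1{r!}\sum_{I\in\mathcal T(\eta),\ j\in I}(-1)^{|I|-1}\int_{\Omega_{Ij}}(v_I(\eta)'\nabla)^r\psi\,dx,\tag{1.5}$$

$$D_{jr}(\eta)=H_{jr}(\eta)-(-1)^rH_{jr}(-\eta).$$

Write $\|\psi\|_s=\sum_{|\alpha|\le s}\int|\partial^\alpha\psi|$.

**Lemma 1.2.** (i) For every $t>0$,

$$\Big|\int\psi\,U_j(\ell+t\eta)\,dx-\sum_{r<s}t^rH_{jr}(\eta)\psi\Big|\le K(t|\eta|)^s\|\psi\|_s.$$

(ii) Form $\Delta_j$ with $\mathcal T(-\eta)$. Then $D_{jr}(\eta)\psi$ is the coefficient of $t^r$ in the expansion of $\int\psi\,\Delta_j(\ell+t\eta)\,dx$ as $t\downarrow0$.

(iii) $D_{jr}(\eta)=0$ for $r<d$. If $\psi$ and all its derivatives are bounded, then $\sum_jD_{jr}(\eta)(f_j\psi)=0$ for $r\le d$.

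**Proof.** The set on which $j$ minimizes $\ell+t\eta$ over $I$ is $\Omega_{Ij}+tv_I(\eta)$. Hence, for any of our triangulations,

$$\int\psi\,N_j(\ell+t\eta)\,dx=\sum_{I\in\mathcal T,\ j\in I}(-1)^{|I|-1}\int_{\Omega_{Ij}}\psi(x+tv_I(\eta))\,dx.$$

For $t|\eta|\le t_0$, take $\mathcal T=\mathcal T(\eta)$. Lemma 1.1(i) and Taylor's formula give (i). For $t|\eta|>t_0$, each term on the left of (i) separately satisfies the bound.

With $\mathcal T=\mathcal T(-\eta)$ the Taylor coefficients are $(-1)^rH_{jr}(-\eta)\psi$. This gives (ii).

By Lemma 1.1(ii), $\Delta_j(\ell+t\eta)$ is supported within distance $O(t)$ of $Z$. Since $Z$ lies in finitely many flats of codimension at least $d$, the integral in (ii) is $O(t^d)$. It is zero for small $t$ if $d=\infty$. Further, (1.4) gives $\sum f_j\Delta_j=\sum(f_j-f_*)\Delta_j$, and $|f_j-f_*|=O(t)f_*$ wherever $\Delta_j\ne0$. Thus $\int\psi\sum f_j\Delta_j\,dx=O(t^{d+1})$. This proves (iii). ∎

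### 1.2 Expansions of the PMC's to every order

Write $\hat\theta=(\bar X_1,\dots,\bar X_k,S)$, and let $\theta_0$ be its expectation. The plug-in rule maximizes $\ell_l(x)+h_l(x)$, where

$$h_l(x)=x'S^{-1}\bar X_l-\tfrac12\bar X_l'S^{-1}\bar X_l-\ell_l(x).$$

We condition on the new observation rather than on the training samples:

$$P_{ji}=\int f_i(x)\,E\,U_j(\ell(x)+h(x))\,dx.\tag{1.6}$$

Let $Y_l\sim N_p(0,I/\lambda_l)$. Let $V$ be symmetric with $N(0,2)$ diagonal entries and $N(0,1)$ entries above the diagonal, all these variables being independent. Linearization shows that the normal approximation to $\sqrt m\,h(x)$ is

$$\zeta_l(x)=(x-\mu_l)'Y_l-x'V\mu_l+\tfrac12\mu_l'V\mu_l.\tag{1.7}$$

Fix a smooth function $\omega$ with values in $[0,1]$ that vanishes near every mean, such that $1-\omega$ has compact support in $\bigcup_lF_{\{l\}}$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. The next lemma is proved in the Appendix.

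**Lemma 1.3.** There are functions $q_r(x,\eta)$, smooth in $x$, $\eta$ and $\lambda$, with the following properties for $x\in\operatorname{supp}\omega$.

(i) Uniformly in $x$ and $\lambda$, the law of $\sqrt m\,h(x)$ differs in total variation by $O(m^{-s/2})$ from the signed measure with density $\sum_{r<s}m^{-r/2}q_r(x,\cdot)$.

(ii) $q_0(x,\cdot)$ is the density of the nonsingular normal vector $\zeta(x)$. Also $q_r(x,-\eta)=(-1)^rq_r(x,\eta)$, and $\int q_r\,d\eta=0$ for $r\ge1$.

(iii) Each $q_r$, and each of its derivatives in $x$ and $\lambda$, is bounded by $K\exp(-c|\eta|^2/\langle x\rangle^2)$.

**Theorem 1.1.** Fix $p$ and any $k$ distinct means. For every $s\ge1$,

$$P_{ji}=\sum_{r<s}c_r(j,i)\,m^{-r/2}+O(m^{-s/2}),\tag{1.8}$$

uniformly in $\lambda$. Here $c_0(j,i)$ is the corresponding probability for the optimal rule. For $r\ge1$,

$$c_r(j,i)=\sum_{u=0}^r\int H_{ju}(\eta)\big[\omega f_i\,q_{r-u}(\cdot,\eta)\big]\,d\eta,\tag{1.9}$$

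which is a smooth function of $\lambda$. Moreover,

$$c_r(j,i)=0\ \text{ for odd }r<d,\qquad \sum_jc_r(j,j)=0\ \text{ for odd }r\le d.\tag{1.10}$$

**Proof.** On the support of $1-\omega$, the plug-in rule agrees with the optimal rule unless $\hat\theta$ leaves a fixed neighborhood of $\theta_0$. That event has exponentially small probability.

In the remaining part of (1.6) use Lemma 1.3(i). With $t=m^{-1/2}$ this part equals

$$\sum_{r<s}t^r\iint\omega f_i\,q_r(x,\eta)\,U_j(\ell(x)+t\eta)\,dx\,d\eta+O(t^s).$$

Apply Lemma 1.2(i) to the inner integral. By Lemma 1.3(iii), $\|\omega f_iq_r(\cdot,\eta)\|_s$ is integrable against every power of $|\eta|$, and the same holds after differentiation in $\lambda$. This gives (1.8), (1.9) and the smoothness.

Let $r$ be odd. Average (1.9) with the expression obtained by substituting $-\eta$ for $\eta$. The parity of $q_{r-u}$ gives

$$c_r(j,i)=\frac12\sum_{u=0}^r\int D_{ju}(\eta)\big[\omega f_i\,q_{r-u}(\cdot,\eta)\big]\,d\eta.\tag{1.11}$$

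Now (1.10) follows from Lemma 1.2(iii). ∎

**Remark.** For three populations $d=\infty$, so only integer powers of $1/m$ occur. With equal sample sizes we have $\lambda_l=1/3+1/m$, and Taylor expansion in $\lambda$ gives constant coefficients. Thus (1.45) of [R] extends to every order, to unequal sample sizes and to collinear means.

### 1.3 The first term of fractional order

Let $d<\infty$, and let $A$ be a degenerate face of dimension $d$. Define $\Delta_j^A$ and $G^A$ by (1.2) and (1.3), using only the indices in $A$ and the triangulation that $\mathcal T(-\eta)$ induces on $A$. Put

$$g(y)=(\mu_l'y+\eta_l)_{l\in A}\quad(y\in L_A),\qquad \Gamma_A(\eta)=\int_{L_A}G^A(g(y))\,dy.$$

**Lemma 1.4.** The integrand defining $\Gamma_A$ vanishes for $|y|>K|\eta|$. With sums over the degenerate faces of dimension $d$, and test functions as in Lemma 1.2,

$$D_{jd}(\eta)\psi=\sum_A\frac{\partial\Gamma_A}{\partial\eta_j}(\eta)\int_{F_A}\psi,\tag{1.12}$$

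$$\sum_jD_{j,d+1}(\eta)(f_j\psi)=-d\sum_A\Gamma_A(\eta)\int_{F_A}f_*\psi.\tag{1.13}$$

**Proof.** Fix $z\in F_A$. For $x$ near $z$ we have $A(x)\subset A$. If $A(x)$ is degenerate, the minimality of $d$ gives $L_{A(x)}=L_A$. Then $x-z\perp L_A$, and so $A(x)=A$. Thus $Z$ coincides with $F_A$ near $z$.

Fix also $y\in L_A$. The coordinates of $\ell(z+ty)+t\eta$ in $A$ equal $\ell_*(z)+tg_l(y)$. For small $t$ the other coordinates are lower by a fixed amount. By (1.2) and Lemma 1.1(ii),

$$\Delta_j(\ell(z+ty)+t\eta)=\Delta_j^A(g(y))$$

for small $t$, where $\Delta_j^A=0$ for $j\notin A$. Since $\operatorname{dist}(z+ty,Z)=t|y|$ for small $t$, Lemma 1.1(ii) also gives the assertion on the support.

Now split the $O(t)$-neighborhood of $Z$ according to the nearest point $z$ of $Z$, which is unique almost everywhere. The points for which $A(z)$ has dimension greater than $d$ contribute $O(t^{d+1})$ to $\int\psi\Delta_j$, and $O(t^{d+2})$ to $\int\psi\sum f_j\Delta_j$.

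For the remaining points write $x=z+ty$, with $z\in F_A$, $y\in L_A$ bounded, and $dx=t^d\,dz\,dy$. Dominated convergence gives

$$t^{-d}\int\psi\Delta_j\,dx\to\sum_A\int_{F_A}\psi\ \int_{L_A}\Delta_j^A(g(y))\,dy.$$

This is (1.12), because the triangulation is locally constant in $\eta$.

For $j\in A$,

$$f_j(z+ty)=f_*(z)\exp\{t(\mu_j-z)'y-\tfrac12t^2|y|^2\}.\tag{1.14}$$

By (1.4), therefore,

$$t^{-1}\sum_jf_j\Delta_j\to f_*(z)\sum_j\mu_j'y\,\Delta_j^A(g(y))=f_*(z)\,y'\nabla_yG^A(g(y)).$$

The left side is bounded by a constant times $f_*$, as in Lemma 1.2. Dominated convergence and integration by parts in $y$ give (1.13). ∎

For a polygon $A$, let $l^+$ be the vertex following $l$ on its circle, and define

$$w_A(\eta)=\int_{L_A}\Big[\frac12\sum_{l\in A}|g_{l^+}(y)-g_l(y)|-\big(\max g(y)-\min g(y)\big)\Big]dy.\tag{1.15}$$

**Theorem 1.2.** For fixed $p$ and any $k$ distinct means,

$$R=R^*+\frac am-\frac b{m^{3/2}}+O(m^{-2}),\tag{1.16}$$

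where

$$a=\frac1{2k}\sum_{\text{faces }\{j,l\}}\frac1{|\mu_j-\mu_l|}\int_{F_{\{j,l\}}}f_*(x)\,E\big(\zeta_j(x)-\zeta_l(x)\big)^2dx,$$

$$b=\frac1k\sum_{\text{polygons }A}\int_{F_A}f_*(x)\,E\,w_A(\zeta(x))\,dx.$$

If there is a polygon, then $b>0$. Hence $R=R^*+a/m+O(m^{-2})$ holds if and only if every two-dimensional face is a triangle.

**Proof.** The term in $m^{-1/2}$ vanishes by (1.10).

*The term in $m^{-1}$.* The function $\sum_jf_jU_j(\ell+t\eta)-f_*$ is $O(t)f_*$. It vanishes unless two of the $\ell_l$ are within $2t|\eta|$ of $\ell_*$. By Hoffman's bound, the points where three are this close lie within $O(t)$ of finitely many flats of codimension at least two. They contribute $O(t^3)$ to the integral against $\psi$.

Near $F_{\{j,l\}}$ use $u=\ell_j-\ell_l$ as normal coordinate. The function equals $-f_*|u|(1+O(t))$ for $u$ between $0$ and $t(\eta_l-\eta_j)$, and is zero otherwise. Thus $\sum_jH_{j1}(\eta)(f_j\psi)=0$ and

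$$\sum_jH_{j2}(\eta)(f_j\psi)=-\sum_{\text{faces }\{j,l\}}\frac{(\eta_j-\eta_l)^2}{2|\mu_j-\mu_l|}\int_{F_{\{j,l\}}}f_*\psi.$$

Since $\int q_2\,d\eta=0$, formula (1.9) gives $\sum_jc_2(j,j)=-ka$.

*The term in $m^{-3/2}$.* If $d\ge3$, this term vanishes by (1.10). If $d=2$, then (1.11), Lemma 1.2(iii) and (1.13) give

$$\sum_jc_3(j,j)=-\sum_A\int_{F_A}f_*\,E\,\Gamma_A(\zeta(x))\,dx.$$

It remains to show that $\Gamma_A=-w_A$.

The triangulation of $A$ is induced by $\mathcal T(-\eta)$, so the interpolant of $-g$ on it is concave. The proof of Lemma 1.1(i) gives $G^A(-g)=0$, that is,

$$\min g=\sum_I(-1)^{|I|-1}\max_Ig.$$

Combining this with (1.3), we get

$$G^A(g)=\max g-\min g+\sum_I(-1)^{|I|-1}\big(\max_Ig-\min_Ig\big).$$

The range of three numbers is half the sum of their three absolute differences. Each diagonal of the triangulation lies in two triangles, and each side of the polygon lies in one. So the last sum equals $-\frac12\sum_l|g_{l^+}-g_l|$. This proves $\Gamma_A=-w_A$ and (1.16).

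*Positivity.* A cyclic sequence passes from its minimum to its maximum and back. Hence the integrand of (1.15) is nonnegative. It equals one at $y=0$ when $\eta$ is the indicator of two nonadjacent vertices. By continuity $w_A>0$ on an open set. Since $\zeta(x)$ has a positive density, $b>0$. ∎

**Example.** Take $p=2$, $\Sigma=I$, means $(\pm\alpha,\pm\alpha)$ with $\alpha>0$, and equal sample sizes. Number the means cyclically and put $\tau=(\eta_1-\eta_2+\eta_3-\eta_4)/4$.

After a translation of $y$, the integrand of (1.15) is $2(|\tau|-\alpha\max(|y_1|,|y_2|))_+$. Thus $w_A=8|\tau|^3/(3\alpha^2)$. Here $F_A=\{0\}$. For $\eta=\zeta(0)$ and the limiting ratios $\lambda_l=1/4$, the variance of $\tau$ is $2\alpha^2+\alpha^4$. Therefore

$$R=R^*+\frac am-\frac13\Big(\frac2\pi\Big)^{3/2}\alpha(2+\alpha^2)^{3/2}e^{-\alpha^2}\,m^{-3/2}+O(m^{-2}).$$

The next result shows that the first fractional term can be of any odd order $r\geq3$.

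**Proposition 1.1.** Let $d\ge2$. Suppose that $k=d+2$ means lie on a sphere in a $d$-dimensional flat, and that any $d+1$ of them are affinely independent. If $d$ is odd, then $c_d(j,i)\ne0$ for all $i,j$. If $d$ is even, then $\sum_jc_{d+1}(j,j)\ne0$.

**Proof.** The only degenerate face is $A=\{1,\dots,k\}$. Let $\sum\alpha_l\mu_l=0$, $\sum\alpha_l=0$ be its affine dependence. No $\alpha_l$ is zero. Let $A^+$ and $A^-$ be the sets on which $\alpha_l$ is positive and negative, and put $\tau=\sum\alpha_l\eta_l$.

Such a configuration has exactly two triangulations, $\{I:A^+\not\subset I\}$ and $\{I:A^-\not\subset I\}$. For $\tau>0$, the triangulation $\mathcal T(-\eta)$ is the first of these. The ordinary inclusion–exclusion formula for $\max g$ then gives

$$G^A(g)=\sum_{I\supset A^+}(-1)^{|I|-1}\min_Ig=(-1)^{|A^+|-1}\big(\min_{A^+}g-\max_{A^-}g\big)_+.$$

The integral of the last factor is the volume of

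$$\{(y,\beta):\alpha_l(g_l(y)-\beta)>0\text{ for all }l\}.$$

The map $(y,\beta)\mapsto(\alpha_l(g_l(y)-\beta))_l$ is an affine bijection onto the hyperplane with coordinate sum $\tau$. Its linear part does not depend on $\eta$. The volume is therefore $\kappa\tau^{d+1}$ with $\kappa>0$.

For $\tau<0$, interchange $A^+$ and $A^-$. Since $|A^+|+|A^-|=d+2$, we obtain, with a sign independent of $\eta$,

$$\Gamma_A=\pm\kappa|\tau|^{d+1}\quad(d\text{ even}),\qquad \frac{\partial\Gamma_A}{\partial\eta_j}=\pm\kappa(d+1)\alpha_j|\tau|^d\quad(d\text{ odd}).$$

Now apply (1.11), Lemma 1.2(iii) and Lemma 1.4. ∎

### 1.4 Expansions of the estimated PMC's

As in [R], let $\hat P_{ji}$ be the probability, given the training samples, that the rule assigns an observation from $N_p(\bar X_i,S)$ to $\Pi_j$. Put $\hat R=1-k^{-1}\sum_j\hat P_{jj}$.

**Theorem 1.3.** For fixed $p$ and any $k$ distinct means, $E\hat P_{ji}$ has an expansion of the form (1.8) to every order. Its constant term is $c_0(j,i)$, and its coefficients are smooth in $\lambda$ and satisfy (1.10). With $b$ as in Theorem 1.2, there is a smooth function $\hat a$ of $\lambda$ such that

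$$E\hat R=R^*+\frac{\hat a}m+\frac b{2m^{3/2}}+O(m^{-2}).$$

**Proof.** Put $\nu_l=S^{-1/2}\bar X_l$ and $h_l^*(x)=\nu_l'x-\frac12|\nu_l|^2-\ell_l(x)$. Transforming the observation by $S^{-1/2}$ gives

$$\hat P_{ji}=\int f_i\,e^{h_i^*}\,U_j(\ell+h^*)\,dx.$$

Lemma 1.3 also holds for $h^*$ (see the Appendix), with functions $q_r^*$ and the normal vector $\zeta_l^*(x)=\zeta_l(x)+\frac12x'V\mu_l$.

In the part weighted by $1-\omega$, replace $U_j(\ell+h^*)$ by $U_j(\ell)$. The expectation changes by an exponentially small amount. What remains is a bounded smooth function of $\hat\theta$. By Lemma A.1 its expectation expands in integer powers of $1/m$.

In the part weighted by $\omega$, insert the factor $\mathbf 1\{|h^*(x)|\le\langle x\rangle\}$. It is identically one when $\hat\theta$ is near $\theta_0$. As $0\le\hat P_{ji}\le1$, the expectation again changes by an exponentially small amount. The function $f_ie^{\langle x\rangle}$ is integrable, so Lemma 1.3(i) applies with total error $O(t^s)$, where $t=m^{-1/2}$. Also,

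$$\Big|e^{t\eta_i}\mathbf 1\{t|\eta|\le\langle x\rangle\}-\sum_{u<s}\frac{(t\eta_i)^u}{u!}\Big|\le K(t|\eta|)^se^{\langle x\rangle}.$$

The proof of Theorem 1.1 therefore applies with $q_r$ replaced by $\sum_{u\le r}\eta_i^uq_{r-u}^*/u!$, which has the same parity. This gives the expansion and the first half of (1.10).

For the sum over $i=j$, the function $\sum f_j\Delta_j$ is replaced by $\sum f_je^{t\eta_j}\Delta_j$. This is still $O(t)f_*$, which gives the second half of (1.10).

Finally, let $d=2$. By (1.14) and (1.4), the limit in the proof of (1.13) becomes

$$t^{-1}\sum_jf_je^{t\eta_j}\Delta_j\to f_*(z)\sum_jg_j(y)\Delta_j^A(g(y))=f_*(z)G^A(g(y)).$$

So $-2\Gamma_A$ in (1.13) is replaced by $\Gamma_A$. Adding an affine function of $\mu_l$ to $\eta_l$ does not change $w_A$, and hence $w_A(\zeta^*)=w_A(\zeta)$. The coefficient $-b$ is thus replaced by $b/2$. ∎

## CHAPTER 2. EXPANSIONS WHEN THE DIMENSION MAY GROW

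### 2.0 Introduction

We now fix only $k$ and the positive Mahalanobis distances between the means. These determine the faces and the number $d$, whatever the value of $p$. The condition on the $\lambda_l$ remains in force.

**Theorem 2.1.** For each $i,j$ there are smooth functions $C_r(\gamma,\lambda)$, $0<\gamma<1$, with the following property. For every $s\ge1$ and $\gamma_1<1$ there is a $K$, independent of $p$, $m$ and $\lambda$, such that

$$\Big|P_{ji}-\sum_{r<s}C_r(p/m,\lambda)\,m^{-r}\Big|\le K\,m^{-s}\Big(\frac mp\Big)^{(s-d/2)_+}\qquad\text{whenever }2k\le p\le\gamma_1m.\tag{2.1}$$

The term $C_0(\gamma,\lambda)$ is the probability that $j$ maximizes $(1-\gamma)^{-1/2}Q_l-\frac12\Xi_{ll}$, where $Q\sim N_k(0,\Xi)$ and

$$\Xi_{ll'}=(\mu_l-\mu_i)'\Sigma^{-1}(\mu_{l'}-\mu_i)+\frac\gamma{\lambda_l}\mathbf 1\{l=l'\}.$$

If $d=\infty$, and in particular for three populations, the error in (2.1) is $O(m^{-s})$ over the whole range of $p$. For every configuration, the error is $O(m^{-s})$ when $p/m$ is bounded away from zero, and the error of $C_0$ alone is $O(1/m)$ over the whole range.

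### 2.1 Reduction to dimension 2k

Take $\Sigma=I$ and $\mu_i=0$, with all the means in the first $k$ coordinates. Let $M_0$ be the resulting $k\times k$ matrix of means, and let $M_1$ consist of the first $k$ rows of $M=(\bar X_1,\dots,\bar X_k)$. Put $\Lambda=\operatorname{diag}(\lambda_l)$. Take the following variables independent of each other and of $M_1$:

$$W\sim W_k(p-k,I),\qquad mB\sim W_{2k}(m-p+2k,I),$$

$$\chi_1\sim\chi^2_{p-2k},\qquad \chi_2\sim\chi^2_{m-p+2k+1},\qquad z\sim N_{2k}(0,I).$$

Define

$$T=\begin{pmatrix}M_1\\ (W/m)^{1/2}\Lambda^{-1/2}\end{pmatrix},\qquad \sigma^2=1+\frac{\chi_1}{\chi_2},\qquad g(z)=\sigma T'B^{-1}z-\tfrac12\operatorname{diag}(T'B^{-1}T),\tag{2.2}$$

where the last term is the vector of diagonal entries.

**Lemma 2.1.** $P_{ji}=E\,U_j(g(z))$.

**Proof.** The rule maximizes the coordinates of $M'S^{-1}X-\frac12\operatorname{diag}(M'S^{-1}M)$. The pair $(X,S)$ is independent of $M$ and has an orthogonally invariant law. So the conditional law of this vector depends on $M$ only through $M'M$, which is distributed as $T'T$. We may therefore replace $M$ by $T$ followed by $p-2k$ rows of zeros.

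Partition $S$ and $X$ accordingly, and let $B=S_{11}-S_{12}S_{22}^{-1}S_{21}$. The vector becomes

$$T'B^{-1}(X_1-S_{12}S_{22}^{-1}X_2)-\tfrac12\operatorname{diag}(T'B^{-1}T).$$

By the partition theorems for Wishart matrices (Muirhead (1982), Section 3.2), $mB$ has the stated law and is independent of $(S_{12},S_{22})$. Given $S_{22}$ and $X_2$, the vector in parentheses is normal with mean zero and covariance $(1+X_2'(mS_{22})^{-1}X_2)I$. The quadratic form here is distributed as $\chi_1/\chi_2$. ∎

### 2.2 Proof of Theorem 2.1

Fix one triangulation $\mathcal T(\eta_0)$ of the true means. With expectations over $z$ alone, put

$$\Psi_0(T,B,\sigma)=E_zN_j(g(z)),\qquad \Psi_1(T,B,\sigma)=E_z\Delta_j(g(z)).$$

Both functions are bounded, and $P_{ji}=E\Psi_0+E\Psi_1$.

Let $\gamma=p/m$ and $\delta=\sqrt\gamma$. Define

$$\xi_0=\Big(M_1-M_0,\ \frac Wm-\gamma I,\ B-(1-\gamma)I,\ \frac{\chi_1}m-\gamma,\ \frac{\chi_2}m-(1-\gamma)\Big).$$

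Obtain $\xi$ from $\xi_0$ by dividing the second block by $\delta^2$ and the other blocks by $\delta$.

The cumulants of a standard Wishart or chi-square variable are constant multiples of its degrees of freedom. It follows that $\xi_0$ satisfies the cumulant condition of Lemma A.1 with $N=m$, and that $\xi$ satisfies it with $N=p$. In both cases the coefficients are polynomials in $\delta$ and the $1/\lambda_l$. For example, a cumulant of order $r\ge2$ of the third block of $\xi$ is a constant times

$$(m-p+2k)(m\delta)^{-r}=(1-\gamma)\delta^{r-2}p^{1-r}+2k\delta^rp^{-r}.$$

*Step 1. The term $E\Psi_0$.* Let $\mathcal O$ be the open set on which $B$ is positive definite, $\sigma>0$, and the columns of $T$ indexed by each $I\in\mathcal T$ are affinely independent. On $\mathcal O$ each term of $\Psi_0$ is an orthant probability of a nonsingular normal vector. Hence $\Psi_0$ is smooth there. The points with $\xi_0=0$ and $0\le\gamma\le\gamma_1$ form a compact subset of $\mathcal O$, since the upper block of $T$ is then $M_0$.

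For orthogonal $O$ we have $\Psi_0(OT,B,\sigma)=\Psi_0(T,O'BO,\sigma)$. The law of $B$ is orthogonally invariant. So $E\Psi_0=E\bar\Psi_0$, where $\bar\Psi_0$ is the average of $\Psi_0(OT,B,\sigma)$ over the orthogonal group.

By the theorem of Schwarz (1975), a smooth function invariant under an orthogonal representation of a compact Lie group is a smooth function of any finite set of generators of the invariant polynomials. Here the generators are the entries of $T'T$, the entries of $B$, and $\sigma$. Applying the theorem after multiplication by an invariant cutoff, we get

$$\bar\Psi_0=\Theta(T'T,B,\sigma)$$

near the compact set above, with $\Theta$ smooth.

The matrix square root is uniformly continuous, so this identity holds for $|\xi_0|\le c$. Moreover,

$$T'T=M_1'M_1+\Lambda^{-1/2}(W/m)\Lambda^{-1/2}.$$

Thus $\bar\Psi_0$ agrees for $|\xi_0|\le c$ with a smooth function of $(\xi_0,\gamma,\lambda)$ whose derivatives are bounded down to $\gamma=0$. Lemma A.1 gives

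$$E\Psi_0=\sum_{r<s}a_r(\gamma,\lambda)m^{-r}+O(m^{-s}).\tag{2.3}$$

*Step 2. The size of $\Psi_1$.* Write $g_\xi$ for the affine map (2.2) at the value $\xi$. Put $d'=\min(d,2s)$ and $\rho=\delta(1+|\xi|)$. We claim that

$$\int|\Delta_j(g_\xi(z))|\,e^{-|z|^2/4}\,dz\le K\rho^{d'}.\tag{2.4}$$

It suffices to consider small $\rho$. Regard the means as points of $\mathbb R^{2k}$. Then (2.2) gives $|g_\xi(z)-\ell(z)|\le K\rho(1+|z|)$. By Lemma 1.1(ii), the integrand vanishes unless

$$\operatorname{dist}(z,Z)\le K\rho(1+|z|)\qquad\text{or}\qquad 1+|z|\ge c/\rho.$$

The first set is empty if $d=\infty$. Otherwise its part in the shell $n\le|z|<n+1$ has volume at most $K\rho^d(1+n)^{2k}$. The second set contributes less than any power of $\rho$. This proves (2.4). In particular,

$$|\Psi_1|\le K\delta^{d'}(1+|\xi|)^{2s}.$$

*Step 3. The derivatives of $\Psi_1$.* On a small fixed ball $|\xi|\le c$, the coefficients of $g_\xi$ are smooth in $\xi$, and their derivatives of positive order are $O(\delta)$. For the lower block of $T$ this holds because it equals $\delta(I+\xi^{(2)})^{1/2}\Lambda^{-1/2}$, where $\xi^{(2)}$ is the second block of $\xi$.

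At $\xi=0$ we have $T'T\ge\gamma\Lambda^{-1}$. So the linear part of $g_0$ has a right inverse $J$ with $\|J\|\le K/\delta$. Define the affine map

$$\Phi_\xi(z)=z+J\big(g_\xi(z)-g_0(z)\big).$$

Then $g_\xi=g_0\circ\Phi_\xi$, and $\Phi_0$ is the identity. The coefficients of $\Phi_\xi$ have $\xi$-derivatives bounded uniformly in $\delta$. Consequently

$$\Psi_1=\int\Delta_j(g_0(z))\,\varphi_\xi(z)\,dz,$$

where $\varphi_\xi$ is the density of the image of $N_{2k}(0,I)$ under $\Phi_\xi$.

If $c$ is small enough, each $\xi$-derivative of $\varphi_\xi(z)$ is bounded by $Ke^{-|z|^2/4}$. By (2.4) at $\xi=0$, each $\xi$-derivative of $\Psi_1$ is $O(\delta^{d'})$ on the ball. Lemma A.1, with $N=p$ and $L=K\delta^{d'}$, gives

$$E\Psi_1=\sum_{r<s}b_r(\gamma,\lambda)p^{-r}+O(\delta^{d'}p^{-s}).\tag{2.5}$$

The $b_r$ are smooth for $0<\gamma<1$, because $g_0(z)$ then has a nonsingular normal law.

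*Step 4. Conclusion.* Put $C_r=a_r+\gamma^{-r}b_r$. These functions are determined by derivatives at $\xi=0$, and do not depend on $s$ or $\gamma_1$. Since

$$\delta^{d'}p^{-s}=m^{-s}(m/p)^{(s-d/2)_+}\ge m^{-s},$$

adding (2.3) and (2.5) proves (2.1).

At $\xi=0$ the matrix $B$ is scalar, so $\bar\Psi_0=\Psi_0$ there. Hence $C_0=E\,U_j(g_0(z))$, with $T'T=\Xi$ and $\sigma^2=1/(1-\gamma)$. This is the stated probability. ∎

### 2.3 Closing remark

All the results concern the rule for equal prior probabilities and equal costs. The constants depend on the configuration, and no uniformity is asserted as it varies. For finite $d$ we have not shown that the factor $(m/p)^{(s-d/2)_+}$ in (2.1) is the best possible.

## APPENDIX. DERIVATION OF THE TWO AUXILIARY EXPANSIONS

**Proof of Lemma 1.3.** We treat $h$ and $h^*$ together, and regard $\lambda$ as a free parameter.

Both vectors are affine in $x$. Put $e=(e_1,e_0)=(x,1)/\langle x\rangle$. Then either vector can be written as $\langle x\rangle\tilde h(e,\hat\theta)$, where $\tilde h$ is smooth, $\tilde h(e,\theta_0)=0$, and at $\theta_0$

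$$\partial\tilde h_l/\partial\bar X_{l'}=(e_1-e_0\mu_l)\,\mathbf 1\{l=l'\}.$$

Let $\mathcal E$ be the closure, in the unit sphere, of the set of $e$ arising from $\operatorname{supp}\omega$. On $\mathcal E$ no vector $e_1-e_0\mu_l$ vanishes: either $e_0=0$ and $|e_1|=1$, or it is a positive multiple of $x-\mu_l$. So $\partial\tilde h/\partial\theta$ has rank $k$ at $\theta_0$, for every $e$ in the compact set $\mathcal E$.

The density of $\hat\theta$ is proportional to $(\det S)^{-(p+1)/2}\exp(-m\mathcal I)$, where

$$\mathcal I=\tfrac12\sum_l\lambda_l|\bar X_l-\mu_l|^2+\tfrac12(\operatorname{tr}S-\log\det S-p).$$

This function has a nondegenerate minimum zero at $\theta_0$.

For $e$ near a given point of $\mathcal E$, complete $\tilde h$ by linear functions of $\theta-\theta_0$ to local coordinates $v$. The probability outside the coordinate ball $|v|\le c$ is exponentially small. Put $t=m^{-1/2}$ and $v=tu$. On $|tu|\le c$ the density of $u$ is proportional to

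$$\phi(tu)\exp\{-t^{-2}\tilde{\mathcal I}(tu)\}.\tag{A.1}$$

Here $\phi>0$ and $\tilde{\mathcal I}$ are smooth, also in $(e,\lambda)$, and $\tilde{\mathcal I}(v)\ge c|v|^2$. Further,

$$t^{-2}\tilde{\mathcal I}(tu)=\int_0^1(1-\beta)\,u'\nabla^2\tilde{\mathcal I}(\beta tu)\,u\,d\beta.$$

Hence (A.1) is smooth in $t$ through zero, and each $t$-derivative is bounded by a polynomial in $|u|$ times $\exp(-c|u|^2)$.

Taylor's formula gives an expansion of (A.1) in $L^1$ with error $O(t^s)$. Its coefficient of $t^r$ is a polynomial times a centered normal density. That polynomial has parity $(-1)^r$, because (A.1) is unchanged under $(t,u)\mapsto(-t,-u)$. The integral of (A.1) therefore expands in even powers of $t$, and normalization preserves the parity.

Integrate out the added coordinates. We obtain an expansion in total variation of the law of $\sqrt m\,\tilde h$. Its terms $\tilde q_r(e,\cdot)$ are polynomials of parity $(-1)^r$ times a nonsingular centered normal density, with coefficients smooth in $(e,\lambda)$. Such an expansion is unique, so the local constructions agree on overlaps. Compactness makes the error uniform.

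Finally, set

$$q_r(x,\eta)=\langle x\rangle^{-k}\tilde q_r(e,\eta/\langle x\rangle).$$

Assertion (i) follows because total variation is unchanged by scaling. The parity has been shown, $q_0$ is identified by linearization, and $\int q_r\,d\eta=0$ for $r\ge1$ because the total mass is one. Assertion (iii) follows by differentiation, since $e$ and $\log\langle x\rangle$ have bounded derivatives of every positive order. ∎

The last lemma is the usual method of moments, with the dependence on the function made explicit.

**Lemma A.1.** Let $\xi$ be a random vector of fixed dimension, and let $N\ge1$. Suppose that its first cumulants are multiples of $N^{-1}$, and that its cumulants of each order $r\ge2$ are linear combinations of $N^{1-r}$ and $N^{-r}$, all with bounded coefficients.

Suppose that $|F(\xi)|\le L(1+|\xi|)^{2s}$. Suppose also that, when $|\xi|\le c$, $F(\xi)$ agrees with a smooth function whose derivatives of order at most $2s$ are bounded by $L$ on that ball. Then

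$$EF(\xi)=\sum_{r<s}a_rN^{-r}+O(LN^{-s}).$$

Each $a_r$ is a linear combination of the derivatives at $0$ of order at most $2r$. The weights are polynomials in the coefficients of the cumulants, and do not depend on $s$.

**Proof.** The Taylor polynomial of degree $2s-1$ differs from $F(\xi)$ by at most $KL|\xi|^{2s}$. Inside the ball this is Taylor's theorem, and outside it follows from the growth bound.

A moment of order $u$ is a sum of products of cumulants whose orders add up to $u$. It is therefore a polynomial in $1/N$ with no term of degree less than $u/2$. In particular $E|\xi|^{2s}=O(N^{-s})$. Take expectations and collect the powers of $1/N$. ∎

## REFERENCES

[R] *Classification into one of three multivariate normal distributions.* Chapter 1 of a technical report on classification rules. The copy used has no title page.

Anderson, T. W. (1973). Asymptotic evaluation of the probabilities of misclassification by linear discriminant functions. In *Discriminant Analysis and Applications* (T. Cacoullos, ed.). Academic Press.

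Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

Bodnar, T., Mazur, S., Ngailo, E. and Parolya, N. (2017). Discriminant analysis in small and large dimensions. arXiv:1705.02826.

Deev, A. D. (1970). Representation of statistics of discriminant analysis and asymptotic expansions when space dimensions are comparable with sample size. *Soviet Math. Dokl.* 11, 1547–1550.

De Loera, J. A., Rambau, J. and Santos, F. (2010). *Triangulations.* Springer.

Fujikoshi, Y. (2000). Error bounds for asymptotic approximations of the linear discriminant function when the sample sizes and dimensionality are large. *J. Multivariate Anal.* 73, 1–17.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Kuriki, S., Miwa, T. and Hayter, A. J. (2011). Abstract tubes associated with perturbed polyhedra with applications to multidimensional normal probability computations. arXiv:1110.2824.

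Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

Naiman, D. Q. and Wynn, H. P. (1992). Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Ann. Statist.* 20, 43–76.

Naiman, D. Q. and Wynn, H. P. (1997). Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling. *Ann. Statist.* 25, 1954–1983.

Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. *Ann. Math. Statist.* 34, 1286–1301.

Raudys, S. (1972). On the amount of a priori information in designing the classification algorithm. *Technical Cybernetics* 4, 168–174.

Schervish, M. J. (1981a). Asymptotic expansions for the means and variances of error rates. *Biometrika* 68, 295–299.

Schervish, M. J. (1981b). Asymptotic expansions for correct classification rates in discriminant analysis. *Ann. Statist.* 9, 1002–1009.

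Schwarz, G. W. (1975). Smooth functions invariant under the action of a compact Lie group. *Topology* 14, 63–68.

Setoudehtazangi, F. and McLachlan, G. J. (2026). Informative label missingness in multiclass classification: information geometry and excess risk. arXiv:2608.30561.

Yamada, T., Sakurai, T. and Fujikoshi, Y. (2017). High-dimensional asymptotic results for EPMCs of W- and Z-rules. Technical Report 17-12, Hiroshima University.
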